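\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\osc}{osc}

\title{An Elementary Proof of Weak Convergence for Proximal Estimators of
Marginal Counterfactual Survival Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proxies of an unmeasured confounder make it possible to compare counterfactual
survival curves in an observational study. \citet{ying2022} proposed a proximal
inverse probability-weighted (PIPW) estimator and a proximal doubly robust (PDR)
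estimator for this purpose. Their main result is that both are uniformly
consistent and, after scaling, converge to Gaussian processes. Its proof is a
sketch that rests on the theory of Donsker classes. We give a complete proof,
under explicit regularity conditions, that uses no entropy bound, no chaining
and no prior functional central limit theorem. The main step is that a sum of
monotone functions with random signs is an average of time-changed random walks.
The reflection principle on a single partition of the time axis then gives
tightness. The argument needs only second moments, and it allows discrete event
times as well as unbounded, signed and non-monotone bridge functions.

\medskip\noindent\textbf{Keywords:} Proximal causal inference; Double
robustness; Weak convergence; Reflection principle.
\end{abstract}

\section{Introduction}

The effect of a treatment on a censored event time can be summarized by the
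difference between two survival curves, one with everybody treated and one with
nobody treated. Covariate adjustment recovers this difference from observational
data when there is no unmeasured confounding, a condition that the data cannot
confirm. When it is in doubt, one remedy is an instrumental variable combined
with a structural model, as in \citet{martinussen2017}.

Proximal causal inference instead uses two proxies of the hidden confounder
\citep{miao2018,tchetgen2020,cui2024}. \citet{ying2022}, henceforth YCT, brought
this approach to survival curves. Their Theorems 1 and 2 assert uniform
consistency and weak convergence of the PIPW and PDR estimators. The proof notes
that differences of monotone functions form a Donsker class and leaves the rest
to \citet{vdvw1996}. There, that fact combines an entropy bound for monotone
functions with a bracketing central limit theorem \citep{ossiander1987}, which is
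proved by chaining. The version for random monotone paths, their Example 2.11.16,
also comes from a bracketing theorem. \citet{brahma2026} have since given full
proofs of the identification formulas of YCT, and refer back to YCT for the
doubly robust theorem. Related uniform results, for survival curves
\citep{westling2024}, proximal distribution functions \citep{wang2026} and
weighted distribution functions \citep{pournaderi2026}, likewise go through
entropy. \citet{marckert2008} gives a simple proof for the unweighted empirical
distribution function, starting from the invariance principle for random walks.

We prove the two theorems of YCT without this machinery. The limit theorems we
take for granted are the law of large numbers and the central limit theorem for
random vectors. We also use the general facts about weak convergence recalled in
Appendix~\ref{app:proofs}, which contain no probability estimate. Two features
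keep the proof short. First, the nuisance parameter is finite-dimensional at each
fixed time. The mean value theorem therefore removes it, and no function class
indexed by nuisance values has to be controlled. Second, tightness of the one
remaining process follows from the reflection principle at a single scale. No
result of YCT is used. They do not list all of their regularity conditions, so we
state ours and explain how they relate to theirs.

The individual devices are classical. Symmetrizing, ordering the sample and
applying L\'evy's inequality appears in the study of weighted empirical processes
by \citet{marcus1984}. Monotone functions are treated as averages of indicators
by \citet{dudley1987}, among others. Our partition follows Example 2.11.16 of
\citet{vdvw1996}, and adding maximal inequalities over cells is the usual route
to tightness for random walks \citep{billingsley1968}. The identification step
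condenses arguments of \citet{miao2018}, \citet{cui2024} and \citet{kallus2021}.
Our contribution is to combine these into a short and complete proof.

Section~\ref{sec:pre} recalls the model, Section~\ref{sec:est} gives the
estimators and the theorems, and Section~\ref{sec:dis} concludes. The regularity
conditions are in Appendix~\ref{app:ass}, and the whole proof is in
Appendix~\ref{app:proofs}. Appendix~\ref{app:add}, which the proof does not use,
shows how the conditions are checked.

\section{Preliminaries}\label{sec:pre}

Let $A$ be a binary treatment, $T(a)$ the potential event times, and $T=T(A)$ the
actual one. The covariates $L=(X,Z,W)$ consist of measured confounders $X$, a
treatment proxy $Z$ and an outcome proxy $W$. An unmeasured $U$ satisfies
$0<\P(A=1\mid U,X)<1$ almost surely and
\begin{equation}\label{eq:ci}
(Z,A)\perp(W,T(a))\mid U,X,\qquad a=0,1.
\end{equation}
The target is $\psi(t)=\P(T(1)>t)-\P(T(0)>t)$.

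Say that $V$ is \emph{complete for} $V'$ if, under the law given $(A=a,X=x)$, the
only square-integrable $g(V')$ with $\E[g(V')\mid V]=0$ is zero, for both $a$ and
almost every $x$. The relevance assumptions of YCT then read as follows.

\begin{assump}\label{as:q}
(1) $W$ is complete for $U$. (2) $Z$ is complete for $W$.
\end{assump}
\begin{assump}\label{as:h}
(1) $Z$ is complete for $U$. (2) $W$ is complete for $Z$.
\end{assump}

Treatment and outcome confounding bridge functions are solutions $q$ and $h$ of
\begin{align}
\E[q(Z,a,X)\mid W,A=a,X]&=1/\P(A=a\mid W,X),\label{eq:q}\\
\E[h(t,W,a,X)\mid Z,A=a,X]&=\P(T>t\mid Z,A=a,X).\label{eq:h}
\end{align}

\begin{prp}\label{prp:id}
Assume \eqref{eq:ci}, Assumptions~\ref{as:q} and \ref{as:h}, and
Assumption~\ref{as:id} in the Appendix. Fix $a$ and $t$, and let $q=q(Z,A,X)$ and
$h=h(t,W,a,X)$ be square-integrable. If $q$ solves \eqref{eq:q} or $h$ solves
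\eqref{eq:h}, then
\begin{equation}\label{eq:dr}
\P(T(a)>t)=\E\bigl[\one(A=a)\,q\,\{\one(T>t)-h\}+h\bigr].
\end{equation}
\end{prp}

\section{Proximal Estimation and Inference}\label{sec:est}

Take working models $q(z,a,x;\alpha)$ and $h(t,w,a,x;\beta)$ with
finite-dimensional parameters. Let $\cM_q$ be the set of laws under which some
$\alpha$ solves \eqref{eq:q}, and $\cM_h$ the set under which some $\beta$ solves
\eqref{eq:h}, for both $a$ and all $t$. YCT leave the range of $t$ open. We allow
any interval $I=[0,\tau]$ or $I=[0,\tau)$, including $[0,\infty)$, on which the
regularity conditions hold.

\subsection{Censoring}

With $C$ the censoring time, we observe $n$ independent copies of
$O=(T\wedge C,\one(T\le C),A,L)$. Write $\E_n$ for the sample mean and
$\Gn=\sqrt n(\E_n-\E)$.

\begin{assump}\label{as:c}
$T\perp C\mid A,L$.
\end{assump}

As in YCT, $\P(C>t\mid A,L)$ is modeled as $S_C(t,A,L;\theta(t))$ with an unknown
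vector-valued function $\theta(t)$. This is the survival function itself for the
Kaplan--Meier estimator, the cumulative baseline hazard and the coefficients for
the Cox model, and the cumulative coefficients for the Aalen model. For a vector
$\eta=(\alpha,\beta,\theta)$, put $Y(t;\theta)=\one(T\wedge C>t)/S_C(t,A,L;\theta)$
and
\begin{align*}
D(t,\eta)={}&(2A-1)\,q(Z,A,X;\alpha)\{Y(t;\theta)-h(t,W,A,X;\beta)\}\\
&+h(t,W,1,X;\beta)-h(t,W,0,X;\beta).
\end{align*}
Given $\hat\theta(t)$ and chosen functions $N(a)=\nu(W,a,X)$ and
$M(t)=m(t,Z,A,X)$, the estimates $\hat\alpha$ and $\hat\beta$
solve\footnote{Equation (8) of YCT prints the factor $q$ in front of all three
terms of the first equation. We take this to be a misplaced bracket and use the
unbiased form of \citet{cui2024}. The theorems involve $\hat\alpha$ only through
Assumptions~\ref{as:lim} and \ref{as:mom}.}
\begin{equation}\label{eq:ee}
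\begin{aligned}
\E_n\bigl[q(Z,A,X;\alpha)N(A)-N(0)-N(1)\bigr]&=0,\\
\E_n\int_I\{Y(t;\hat\theta(t))-h(t,W,A,X;\beta)\}\,dM(t)&=0.
\end{aligned}
\end{equation}
With $\hat\eta(t)=(\hat\alpha,\hat\beta,\hat\theta(t))$, the PDR estimator is
\[
\hat\psi(t)=\E_nD(t,\hat\eta(t)).
\]
The PIPW estimator is the case $h\equiv0$, with $\beta$ and its equation omitted.
One proof therefore covers both.

\subsection{Theorems and Inferences}

Let $\hat\psi$ be the PIPW estimator under $\cM_q$, or the PDR estimator under
$\cM_q\cup\cM_h$. Let $\eta_*(t)$ be the limit of $\hat\eta(t)$ and $\eps_\eta(t)$
its influence function. With a dot denoting the gradient in $\eta$, put
\[
D_*(t)=D(t,\eta_*(t)),\qquad \dot D_*(t)=\dot D(t,\eta_*(t)),\qquad
J(t)=\E\dot D_*(t).
\]

\begin{thm}\label{thm:cons}
Under \eqref{eq:ci} and Assumptions~\ref{as:q}--\ref{as:smooth},
$\sup_{t\in I}|\hat\psi(t)-\psi(t)|\to0$ in probability.
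\end{thm}

\begin{thm}\label{thm:clt}
Under \eqref{eq:ci} and Assumptions~\ref{as:q}--\ref{as:mom},
$\sqrt n(\hat\psi-\psi)=\Gn\eps+o_p(1)$ uniformly on $I$, where
\begin{equation}\label{eq:if}
\eps(t)=D_*(t)-\psi(t)+J(t)^\top\eps_\eta(t).
\end{equation}
This sequence converges weakly in $\ell^\infty(I)$ to a tight zero-mean Gaussian
process with covariance $\Sigma(t,s)=\E[\eps(t)\eps(s)]$.
\end{thm}

Splitting $J^\top\eps_\eta$ into its $\alpha$, $\beta$ and $\theta$ blocks gives
the influence functions in Appendix B of YCT, once their estimating functions are
centered at $\psi(t)$. Thus $\Sigma$ is their $\Sigma_{\mathrm{PIPW}}$ or
$\Sigma_{\mathrm{PDR}}$, on which their Wald intervals and supremum test are
based.

\section{Discussion}\label{sec:dis}

The place of the Donsker theorem is taken by one inequality: for independent fair
signs $\sigma_i$ and nondecreasing functions $0\le g_i\le v_i$,
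\begin{equation}\label{eq:key}
\E\sup_t\Bigl|\sum_{i=1}^n\sigma_ig_i(t)\Bigr|^4\le6\Bigl(\sum_{i=1}^nv_i^2\Bigr)^2.
\end{equation}
We cut time into $O(1/\kappa)$ cells, on each of which the mean squared increment
is at most $\kappa$. By \eqref{eq:key} each cell contributes $O(\kappa^2)$, so the
total is $O(\kappa)$ and no finer partition is needed. The fourth moment is taken
over the signs alone, which is why the data need only two moments.

Like the original, the theorems concern parametric bridge models and an
asymptotically linear censoring estimator. Nonparametric bridge estimators, such
as those of \citet{brahma2026}, would need a different linearization.

\appendix

\section{Additional Assumptions}\label{app:ass}

A \emph{process} is a real or vector-valued function $f(t)=f(t,O)$, measurable in
$O$, whose paths are right-continuous on $I$ with finite left limits on
$(0,\tau]$. Suprema of processes can be taken over countable sets and are
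therefore measurable. Write $\|f\|=\sup_{t\in I}|f(t)|$, and let $\|f\|_v$ be
$|f(0)|$ plus the total variation of $f$ on $I$. Statements about $\hat\eta$ and
$\hat\psi$ are in outer probability where necessary.

\begin{assump}[Identification; needed only for the treatment bridge]\label{as:id}
For both $a$ and almost every $x$, at least one of the following holds.
\begin{enumerate}
\item[(1)] $\E[1/\P(A=a\mid U,X)\mid X=x]<\infty$.
\item[(2)] Under the law given $(A=a,X=x)$, the operator $Kb=\E[b(W)\mid Z]$
between $L_2$ spaces is compact, with singular system
$K\varphi_l=\lambda_l\phi_l$, $\lambda_l>0$. For each $t$, the function
$p_t=\P(T>t\mid Z)$ satisfies
$\sum_l\lambda_l^{-2}\langle p_t,\phi_l\rangle^2<\infty$.
\end{enumerate}
\end{assump}

\begin{assump}[Limits]\label{as:lim}
$\|\hat\eta-\eta_*\|\to0$ in probability for a nonrandom
$\eta_*(t)=(\alpha_*,\beta_*,\theta_*(t))$. The function $S_C(t,A,L;\theta_*(t))$
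is the survival function of $C$ given $(A,L)$ and is positive on $I$. The
correctly specified bridge model solves its equation at $\alpha_*$ or $\beta_*$,
respectively.
\end{assump}

\begin{assump}[Smoothness]\label{as:smooth}
Let $g(t,u)$ be any of $q(Z,A,X;\alpha)$, $Y(t;\theta)$, $h(t,W,0,X;\beta)$ and
$h(t,W,1,X;\beta)$, evaluated at $\eta=\eta_*(t)+u$. On some ball $|u|\le r_0$,
$g$ is continuously differentiable in $u$, and $g(\cdot,u)$ and $\dot g(\cdot,u)$
are processes bounded by one square-integrable variable. Moreover
$\|\dot g(\cdot,u)-\dot g(\cdot,0)\|\to0$ as $u\to0$.
\end{assump}

Write $Q$, $Y_*(t)$, $H_0(t)$ and $H_1(t)$ for these four functions at $u=0$.

\begin{assump}[Expansion and second moments]\label{as:mom}
$\|\hat\eta-\eta_*-\E_n\eps_\eta\|=o_p(n^{-1/2})$ for a zero-mean process
$\eps_\eta(t)=(\eps_\alpha,\eps_\beta,\eps_\theta(t))$. The variables $\|QY_*\|$,
$\|QH_A\|_v$, $\|H_1-H_0\|_v$ and $\|\eps_\eta\|_v$ are square-integrable.
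\end{assump}

These conditions correspond to those of YCT as follows.
Assumption~\ref{as:id}(2) is their Picard condition for the outcome bridge (their
Assumption 4, parts 1--3), and Assumption~\ref{as:id}(1) is a simple alternative
to it. Their Appendix B assumes the expansions of $\hat\alpha$, $\hat\beta$ and
$\hat\theta(t)$. We read the last remainder as uniform in $t$, as one must:
altering $\hat\theta$ on a randomly placed interval of length $1/n$ preserves
every pointwise expansion but can destroy uniform consistency. The smoothness and
variation bounds make precise their appeal to Taylor expansion and to differences
of monotone functions. Remark~\ref{rem:gen} shows that the variation bounds can be
relaxed.

\section{Proofs}\label{app:proofs}

For a function $x$ and a finite partition of its domain, let $\osc(x)$ be the
supremum of $|x(t)-x(s)|$ over pairs $s,t$ in a common cell. Besides the
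continuous mapping theorem and Slutsky's lemma, we use the standard description
of weak convergence \citep[Theorem 18.14]{vdv1998}:

\begin{quote}
Random bounded functions $X_n$ on a set converge weakly in the supremum norm to a
tight limit if and only if their finite-dimensional distributions converge and,
for each $\delta>0$, some finite partition gives
$\limsup_n\P(\osc(X_n)\ge\delta)\le\delta$.
\end{quote}

\subsection{Identification with Censoring}

\begin{proof}[Proof of Proposition~\ref{prp:id}]
Work conditionally on $X=x$ and drop $X$ from the notation. Put
\[
R_q=\one(A=a)\,q-1,\qquad R_h=\one(T(a)>t)-h.
\]
The integrand in \eqref{eq:dr} equals $\one(T(a)>t)+R_qR_h$. By \eqref{eq:ci}, the
bias is
\[
\E[R_qR_h]=\E\bigl\{\E[R_q\mid U]\,\E[R_h\mid U]\bigr\}.
\]
By positivity, a function of $(U,W)$ that vanishes almost surely given $A=a$
vanishes almost surely.

Suppose $h$ solves \eqref{eq:h}. By \eqref{eq:ci}, the function
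$\E[R_h\mid U]=\E[R_h\mid U,Z,A=a]$ is square-integrable given $A=a$, and its mean
given $(Z,A=a)$ is $\E[R_h\mid Z,A=a]=0$. It vanishes by
Assumption~\ref{as:h}(1), and so does the bias.

Suppose $q$ solves \eqref{eq:q}, that is, $\E[R_q\mid W]=0$. Let
$\pi=\P(A=a\mid U)$ and $g=\E[R_q\mid U]/\pi=\E[q\mid U,A=a]-1/\pi$. By
\eqref{eq:ci},
\[
\E[\one(A=a)\,g\mid W]=\E[\pi g\mid W]=\E[R_q\mid W]=0.
\]
Under Assumption~\ref{as:id}(1), $g$ is square-integrable given $A=a$. It vanishes
by Assumption~\ref{as:q}(1), and so does the bias.

Under Assumption~\ref{as:id}(2) we instead reduce to the first case, following
\citet{kallus2021}. The adjoint of $K$ is injective by Assumption~\ref{as:h}(2),
so the $\phi_l$ form an orthonormal basis. Hence
$h^\circ=\sum_l\lambda_l^{-1}\langle p_t,\phi_l\rangle\varphi_l$ solves
\eqref{eq:h}. It is square-integrable given $A=a$, and
$\E|h^\circ|\le\E[\one(A=a)|qh^\circ|]<\infty$ by \eqref{eq:q}. Since
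$\E[R_q\mid W]=0$, replacing $h$ by $h^\circ$ leaves the bias unchanged, and the
first case applies.
\end{proof}

Assumptions~\ref{as:c} and \ref{as:lim} give $\E[Y_*(t)\mid A,L]=\P(T>t\mid A,L)$.
We may thus replace $Y_*(t)$ by $\one(T>t)$ in $\E D_*(t)$. Subtracting
\eqref{eq:dr} for $a=0$ from \eqref{eq:dr} for $a=1$ yields
\begin{equation}\label{eq:mean}
\E D_*(t)=\psi(t),\qquad t\in I.
\end{equation}

\subsection{Tightness by Reflection}

\begin{proof}[Proof of \eqref{eq:key}]
Let $0\le g_i\le v_i$ be nonrandom, nondecreasing and right-continuous on an
interval. Take $\xi_1,\dots,\xi_n$ uniform on $(0,1)$, independent of each other
and of the signs. Then
\[
g_i(t)=\E\bigl[v_i\one\{\xi_iv_i<g_i(t)\}\bigr].
\]
By Jensen's inequality it suffices to prove \eqref{eq:key} for the functions
$v_i\one\{\xi_iv_i<g_i(t)\}$ with $\xi$ fixed. The set of indices whose indicator
equals one grows with $t$. After a relabeling that does not depend on the signs,
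every value of the sum is therefore one of the partial sums
$S_k=\sigma_1v_1+\dots+\sigma_kv_k$, $0\le k\le n$. After the first $k$ with
$|S_k|>x$, the remainder $S_n-S_k$ is symmetric and independent of the past. This
gives L\'evy's inequality $\P(\max_k|S_k|>x)\le2\P(|S_n|>x)$, and so
\[
\E\max_k|S_k|^4\le2\,\E S_n^4\le6\Bigl(\sum_iv_i^2\Bigr)^2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:clt}
Let $f$ be a process with $\E\|f\|_v^2<\infty$. Finite partitions of $I$ into
intervals can make $\limsup_n\E\osc(\Gn f)$ arbitrarily small. Consequently
$\Gn f$ converges weakly to a tight zero-mean Gaussian process with the covariance
of $f$.
\end{lem}

\begin{proof}
The second claim follows from the first by Markov's inequality, the multivariate
central limit theorem and the criterion above, with one copy of $I$ for each
coordinate. For the first claim, put $F=\|f\|_v$. Each coordinate of $f$ is a
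difference of two nondecreasing processes with values in $[0,F]$. Since $\osc$ is
subadditive and decreases under refinement, we may assume that $f$ is real and
nondecreasing, with $0\le f\le F$.

The function $\mu(t)=\E[Ff(t)]$ is bounded, nondecreasing and right-continuous.
For $\kappa>0$, the nonempty sets
\[
B_j=\{t\in I:j\kappa\le\mu(t)<(j+1)\kappa\}
\]
thus partition $I$ into finitely many intervals, each containing its left endpoint
$t_j$. Put $g(t)=f(t)-f(t_j)$ for $t\in B_j$, and $V_j=\sup_{B_j}g$. Then
$\sum_jV_j\le F$, and $\E[FV_j]\le\kappa$ by monotone convergence. Therefore
\begin{equation}\label{eq:cells}
\sum_j(\E V_j^2)^2\le\sum_j(\E[FV_j])^2\le\kappa\,\E F^2.
\end{equation}

Let $g_i$ be the path of $g$ for observation $i$, and let $g_i'$ be the same for
an independent sample. Jensen's inequality and the symmetry of $g_i-g_i'$ give
\[
\E\osc(\Gn f)\le2\,\E\|\Gn g\|
\le\frac2{\sqrt n}\,\E\Bigl\|\sum_i\sigma_i(g_i-g_i')\Bigr\|
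\le\frac4{\sqrt n}\,\E\Bigl\|\sum_i\sigma_ig_i\Bigr\|.
\]
Condition on the data. Bound the fourth power of the last supremum by the sum of
the fourth powers of the suprema over the cells, and apply \eqref{eq:key} on each
cell. Taking fourth roots and then averaging over the data, we obtain
\[
\E\osc(\Gn f)\le4\,\E\Bigl[\Bigl\{6\sum_j(\E_nV_j^2)^2\Bigr\}^{1/4}\Bigr].
\]
The finite vector $(\E_nV_j^2)_j$ converges in $L_1$ to $(\E V_j^2)_j$, and the
Euclidean norm satisfies $|x|^{1/2}\le|y|^{1/2}+|x-y|^{1/2}$. By \eqref{eq:cells},
the upper limit of the right side is at most $4(6\kappa\,\E F^2)^{1/4}$. This
tends to zero with $\kappa$.
\end{proof}

\subsection{Linearization}

Part (1) of the next lemma is the law of large numbers of \citet{rao1963}. We
include its short proof.

\begin{lem}\label{lem:lin}
(1) If $f$ is a process with $\E\|f\|<\infty$, then $\|(\E_n-\E)f\|\to0$ almost
surely.

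(2) Under Assumptions~\ref{as:lim} and \ref{as:smooth}, $\E\|D_*\|$ and $\|J\|$
are finite, and $\hat u=\hat\eta-\eta_*$ satisfies
\begin{equation}\label{eq:lin}
\|\hat\psi-\E_nD_*-J^\top\hat u\|\le o_p(1)\,\|\hat u\|.
\end{equation}
\end{lem}

\begin{proof}
(1) Fix $\delta>0$ and put $w_B=\sup_{s,t\in B}|f(t)-f(s)|$. By dominated
convergence, each $s\in[0,\tau]$ has a neighborhood in which the parts $B$ of $I$
to the left of $s$, at $s$, and to the right of $s$ each have $\E w_B\le\delta$.
Since $[0,\tau]$ is compact, even for $\tau=\infty$, finitely many such $B$ cover
$I$. Choose $t_B\in B$. For $t\in B$,
\[
|(\E_n-\E)f(t)|\le|(\E_n-\E)f(t_B)|+\E_nw_B+\E w_B,
\]
and the right side tends almost surely to $2\,\E w_B\le2\delta$.

(2) Up to signs that depend on $A$, the function $D$ is a sum of products of at
most two of the functions in Assumption~\ref{as:smooth}. By the product rule and
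the Cauchy--Schwarz inequality, $D$ and $\dot D$ at $\eta_*(t)+u$ are bounded by
one integrable variable for $t\in I$ and $|u|\le r_0$, and
\[
\rho_r=\sup_{t\in I,\,|u|\le r}|\dot D(t,\eta_*(t)+u)-\dot D_*(t)|\to0
\quad\text{as }r\to0.
\]
Hence $\E\rho_r\to0$. For $0<r\le r_0$, the event $\|\hat u\|\le r$ has
probability tending to one. On this event, the mean value theorem at each fixed
$t$ bounds the left side of \eqref{eq:lin} by
\[
\bigl\{\E_n\rho_r+\|(\E_n-\E)\dot D_*\|\bigr\}\,\|\hat u\|.
\]
By part (1), the term in braces tends to $\E\rho_r$. Now let $r\to0$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By \eqref{eq:mean} and Lemma~\ref{lem:lin},
\[
\|\hat\psi-\psi\|\le\|(\E_n-\E)D_*\|+\{\|J\|+o_p(1)\}\|\hat u\|=o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The path of $Y_*$ is nonnegative and nondecreasing before $T\wedge C$, and zero
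from then on. Thus $\|Y_*\|_v\le2\|Y_*\|$, and
\[
\|D_*\|_v\le2\|QY_*\|+\|QH_A\|_v+\|H_1-H_0\|_v
\]
is square-integrable. By Lemma~\ref{lem:clt}, $(\Gn D_*,\Gn\eps_\eta)$ converges
weakly to a tight zero-mean Gaussian process. In particular
$\sqrt n\,\hat u=\Gn\eps_\eta+o_p(1)$ is $O_p(1)$ in the supremum norm. Now
\eqref{eq:mean} and \eqref{eq:lin} give, uniformly on $I$,
\[
\sqrt n(\hat\psi-\psi)=\Gn D_*+J^\top\Gn\eps_\eta+o_p(1)=\Gn\eps+o_p(1).
\]
The linear map $(x,y)\mapsto x+J^\top y$ is continuous because $J$ is bounded.
The sequence therefore converges weakly to a tight zero-mean Gaussian process with
covariance $\E[\eps(t)\eps(s)]$.
\end{proof}

\begin{rem}\label{rem:gen}
The variation bounds on $QH_A$, $H_1-H_0$ and $\eps_\eta$ serve only to give
finite variances and the oscillation condition. That condition is necessary for
weak convergence to a tight limit, and it passes to sums by taking a common
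refinement. So Theorem~\ref{thm:clt} holds with the same proof whenever
$H_1-H_0-(2A-1)QH_A$ and $\eps_\eta$ have finite variances and satisfy the
functional central limit theorem for some other reason. In particular, it covers
regularity conditions that assume these two families to be Donsker.
\end{rem}

\section{Additional Results for the Working Models}\label{app:add}

\subsection{The Estimating Equations}

YCT assume the expansions of $\hat\alpha$ and $\hat\beta$. These too follow from
our two lemmas. Let $\gamma=(\alpha,\beta)$, and let $\Psi(\gamma)$ stack the two
summands in \eqref{eq:ee}, with $\theta_*$ in place of $\hat\theta$. The true
parameter of a correct bridge model solves its block of $\E\Psi=0$. Indeed,
\eqref{eq:q} says that $\E[R_q\mid W,X]=0$ in each arm, and \eqref{eq:h} says that
$\E[Y_*(t)-h(t,W,A,X)\mid Z,A,X]=0$. For a nonrandom bounded Borel function $w$,
put
\[
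\Lambda w=\E\int_I\dot Y_*(t)^\top w(t)\,dM(t),
\]
where $\dot Y_*$ is the gradient of $Y$ in $\theta$ at $\theta_*(t)$.

\begin{prp}
Suppose that $\E\Psi(\gamma_*)=0$, that $\Gamma=\E\,\partial_\gamma\Psi(\gamma_*)$
is invertible, and that $\Psi(\gamma_*)$, $N(A)$ and $\|M\|_v$ are
square-integrable. Let Assumption~\ref{as:smooth} hold, and let
$\hat\theta-\theta_*$ have Borel paths and satisfy its part of
Assumption~\ref{as:mom}. With probability tending to one, \eqref{eq:ee} has exactly
one root $\hat\gamma$ in a small fixed ball around $\gamma_*$, and
\[
\hat\gamma-\gamma_*=-\Gamma^{-1}\E_n\bigl[\Psi(\gamma_*)+(0,\Lambda\eps_\theta)\bigr]
+o_p(n^{-1/2}).
\]
The summand has mean zero and finite variance.
\end{prp}

\begin{proof}
The last claim follows from Fubini's theorem and the boundedness of $\Lambda$. The
equations read $\E_n\Psi(\gamma)+(0,c_n)=0$, where
$c_n=\E_n\int_I\{Y(t;\hat\theta(t))-Y_*(t)\}\,dM(t)$. Define $\Lambda_n$ as
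$\Lambda$ with $\E_n$ in place of $\E$. Its norm is at most
$\E_n[\|\dot Y_*\|\,\|M\|_v]=O_p(1)$. The mean value argument of
Lemma~\ref{lem:lin} gives $\sqrt n\,c_n=\Lambda_n\Gn\eps_\theta+o_p(1)$. By
Lemma~\ref{lem:clt}, for large $n$ the process $\Gn\eps_\theta$ is as close as we
please, in expected supremum norm, to a step function with fixed cells and
$O_p(1)$ heights. On such step functions $\Lambda_n-\Lambda$ is $o_p(1)$ by the
law of large numbers. Hence $c_n=\E_n[\Lambda\eps_\theta]+o_p(n^{-1/2})$.

The roots are the fixed points of
$\Phi(\gamma)=\gamma-\Gamma^{-1}\{\E_n\Psi(\gamma)+(0,c_n)\}$. As in
Lemma~\ref{lem:lin}, for each $\delta>0$ there is a closed ball around $\gamma_*$
on which the derivative of $\Phi$ has norm at most $\delta$, with probability
tending to one. Also $\Phi(\gamma_*)-\gamma_*=O_p(n^{-1/2})$. Taking $\delta=1/2$,
the contraction principle gives a unique fixed point $\hat\gamma$ in that ball, at
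distance $O_p(n^{-1/2})$ from $\gamma_*$. Letting $\delta\to0$ gives
$\hat\gamma=\Phi(\hat\gamma)=\Phi(\gamma_*)+o_p(n^{-1/2})$, which is the stated
expansion.
\end{proof}

\subsection{The Simulation Models}

In the simulation of YCT, $L$ has Gaussian tails and $C$ is independent of the
other variables. On $I=[0,2)$, $\P(T\wedge C>t)$ is bounded away from zero. In
each arm, $q-1$ and $h$ are exponentials of affine functions of $L$, with
coefficients that are linear in the parameters and polynomial in $t$. Near
$\gamma_*$, these functions, their time derivatives and their first two parameter
derivatives are bounded by $ce^{c|L|}$ for some constant $c$. This bound has
moments of all orders. With $S_C=\theta$, the function $Y$ and its first two
derivatives in $\theta$ are bounded near $\theta_*(t)$. This verifies
Assumption~\ref{as:smooth} and the first three moment bounds of
Assumption~\ref{as:mom}. The logistic treatment model satisfies
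Assumption~\ref{as:id}(1).

The expansion of the censoring estimator is a hypothesis here, as it is in YCT. In
this design the Kaplan--Meier influence function is
$-\theta_*(t)\int_0^t dM_C(s)/\P(T\wedge C\ge s)$, where $M_C$ is the censoring
martingale, and its variation on $I$ is bounded by a constant. See
\citet{andersen1993} for this expansion and for those of the Cox and Aalen
estimators.

\end{document}
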